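# Shielding Device Batteries from Stragglers in Federated Learning Auctions via Shallow-Light Rounding

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the federated learning auction of Yuan, Jiao, Zhu and Zhang, every winner trains for as many global iterations as the slowest winner needs. A device's battery drain therefore depends on who wins with it. We ask how to draw the winners once their winning probabilities are fixed. With exactly $k\ge3$ winners, negatively correlated rounding can cost a device nearly $k-1$ times more than necessary, and the draw that is best for the server can cost it unboundedly more. We give a polynomial-time rounding under which the expected iteration count is within $1+1/\sqrt2$ of that of an optimal fractional draw. Each device's expected count, given that it wins, is within the same factor of the count it would face if added to an independent copy of that draw. Winning probabilities are preserved exactly. The data requirement is missed by less than the largest device's data, and is met in full when it is a minimum number of winners. We prove that the constant, and the whole trade-off curve containing it, is optimal. Finally, when feasibility must be exact, a family of winner sets admits a finite guarantee of this kind if and only if it is a generalized matroid.**

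## I. Introduction

Auctions let a federated learning server recruit mobile devices that would otherwise save their batteries. FLORA, the mechanism of Yuan et al. [1], computes fractional winning decisions in each time slot and rounds them at random. The rounding must preserve each bid's winning probability, because the payments are built from these probabilities [2].

The probabilities do not determine the energy, however. A device with local accuracy $\theta_i$ needs $K_i=1/(1-\theta_i)$ global iterations, and all members of a winner set $S$ run $\max_{j\in S}K_j$ iterations. FLORA fixes this number before rounding, so the dependence does not appear in its analysis. For example, two devices with $\theta_i=0.9$ and fractions $1/2$ satisfy its relaxed accuracy constraint with fewer than two iterations, although either winner needs ten.

This paper asks: *can the winners be drawn so that no device pays much for the slowness of the others?* There are three obstacles.

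- **Challenge 1: Correlation.** Spreading slow devices over different outcomes makes many outcomes slow. Gathering them makes moderately slow devices pay for the slowest.
- **Challenge 2: Feasibility.** A group of similar devices may hold too little data. Others must fill the gap, and no device should be used disproportionately for this purpose.
- **Challenge 3: Exact probabilities.** We cannot add outcomes or call on a filler more often. Each use of a device must be taken from another outcome.

To our knowledge, existing rounding results do not bound a maximum conditioned on each element being selected. We obtain three results for one slot with known $K_i$ and fixed winning probabilities. Let $V$ be the iteration count of the fractional draw that minimizes the expected count.

First, for every $\alpha>1$ and $\beta=1+\frac1{2(\alpha-1)}$, we construct a rounding whose expected count is at most $\beta\,\mathbb EV$. Given that it wins, device $i$ expects at most $\alpha K_i+\beta\,\mathbb E(V-K_i)^+$ iterations. The data shortfall is less than the largest device's data (Theorem 1).

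Second, no pair $(\alpha,\beta)$ below this curve works for all instances, even with equal data sizes (Theorem 2).

Third, the same bounds hold with exact feasibility for every generalized matroid, relative to any given draw from it. For every other set family, no finite bounds are possible (Theorem 3).

Section II reviews earlier work and Section III sets up the problem. Section IV gives the rounding, Section V its limits, and Section VI concludes. The study is theoretical, and the proofs are in the Appendix.

## II. Related Work

**Client Selection:** TiFL [3] samples clients from tiers of similar speed, and Luo et al. [4] tune sampling probabilities to reduce training time. FLORA [1] and the recent HO-FL [5] turn given probabilities into a selection by pairwise rounding.

**Dependent Rounding:** Srinivasan [6], Gandhi et al. [7], and Chekuri et al. [8] preserve marginals under cardinality, degree and matroid constraints, with negative correlation properties. Without constraints, threshold rounding minimizes an expected maximum [9]. Jasin and Sinha [10] and Ma [11] induce positive correlation to reduce shared costs in order fulfillment.

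**Shallow-Light Trees:** Khuller et al. [12] balance each terminal's distance to the root against the total length of a tree. Foos et al. [13, Theorem 4.7] turn a tree of length $C$ into one whose length plus weighted delay is at most $(1+\mu/2)C+(1+1/\mu)\Delta$, where $\Delta$ is the least possible weighted delay. They also prove a tight gap of $1+1/\sqrt2$. Perner [14] rederives their bound with a random offset and improves the approximation ratio for that problem.

The first two groups give no conditional guarantee of our kind, and Table I shows that the natural approaches fail to provide one. The third group is the closest in technique. The coefficients in [13] lie on the same hyperbola as ours, and our Lemma 1 is a one-dimensional, per-element counterpart of that bound. In a tree, however, a piece that has been cut off can always be reconnected by buying an edge. Here the pieces must be put back into feasible sets with unchanged marginals. Our main new step, Lemma 3, does this without worsening the constants. Its merging of sets by exchanges is an idea from swap rounding [8].

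TABLE I: Roundings with exactly $k\ge3$ winners

| Rounding | Guarantee $\alpha K_i+\beta\,\mathbb EV$ for each winner |
|---|---|
| Negatively correlated [6]–[8] | Requires $\beta\ge k-1$ |
| Based only on the ranking of speeds | Requires $\beta\ge k-1$ |
| Minimizing the expected count | Fails for all finite $\alpha,\beta$ |
| This work | Holds for $\alpha>1$, $(\alpha-1)(\beta-1)=1/2$ |

## III. Model and Problem Formulation

### A. System Modeling

**Devices:** Fix a time slot. Device $i\in[n]$ has data size $d_i>0$, iteration requirement $K_i\ge0$, and winning probability $p_i\in(0,1]$. The server requires $D>0$ data, and the fractional decision satisfies $d\cdot p\ge D$. All inputs are rational and known at rounding time. Write $d(S)=\sum_{i\in S}d_i$ and $d_{\max}=\max_i d_i$.

**Iterations and Energy:** Let $K(S)=\max_{i\in S}K_i$, with $K(\emptyset)=0$. For a vector $x\ge0$, let $K(x)$ be the value of $K$ on its support. A *rounding* is a random set $S$ with $\Pr[i\in S]=p_i$ for all $i$. The *exposure* of device $i$ is
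$$a_i=\mathbb E[K(S)\mid i\in S].$$
If one iteration costs the device $w_i$ energy, it spends $w_ip_ia_i$ in expectation. Only $a_i$ depends on the choice of rounding.

**Benchmark:** Let $\mathcal P_D=\{x\in[0,1]^n:d\cdot x\ge D\}$. A *fractional draw* is a finitely supported random vector $Z\in\mathcal P_D$ with $\mathbb EZ=p$. Define
$$\Phi=\min_Z\mathbb EK(Z).$$
Let $Z^*$ be the minimizer computed in Section IV-C, and put $V=K(Z^*)$. Every rounding that always meets the data requirement has $\mathbb EK(S)\ge\Phi$.

A *$k$-winner instance* has $d_i=1$ for all $i$ and $\sum_ip_i=D=k$, an integer. There, Lines 4–5 of Algorithm 2 turn $Z^*$ into a set of exactly $k$ winners, so $\Phi$ is the true optimum.

### B. Problem Formulation and Algorithmic Challenges

**Definition 1.** *For $\alpha,\beta\ge0$, a rounding is $(\alpha,\beta)$-fair if*
$$a_i\le\alpha K_i+\beta\Phi\quad\text{for every } i.\tag{1}$$

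Both terms are needed. We always have $a_i\ge K_i$. With exactly $k$ winners, the average exposure $\frac1k\sum_ip_ia_i$ equals $\mathbb EK(S)\ge\Phi$.

**Proposition 1.** *Let $k\ge3$, and suppose a rounding rule is $(\alpha,\beta)$-fair on all $k$-winner instances.*

1. *If it always has $\Pr[i,j\in S]\le p_ip_j$ for $i\ne j$, then $\beta\ge k-1$.*
2. *If it sees only $p$ and a ranking consistent with the $K_i$, then $\beta\ge k-1$.*
3. *It cannot always minimize $\mathbb EK(S)$.*

*Proof.* See Appendix E. □

Part 1 covers FLORA's pairwise rounding, which on these instances is the scheme of [6].

### C. Overview of the Proposed Rounding

We cut each outcome of $Z^*$ into pieces of similar speed and then reassemble the pieces, slowest first, into feasible outcomes. This proves that a good fractional draw exists. A linear program finds one, and pairwise rounding makes it integral.

## IV. Shallow-Light Rounding

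In this section, $\alpha>1$ and $\beta=1+\frac1{2(\alpha-1)}$. Vector inequalities are coordinatewise.

### A. Random Cutting

**Lemma 1.** *Every set $B\subseteq[n]$ has a random partition $\Pi$ such that, writing $\Pi(i)$ for the block containing $i$,*
$$\mathbb EK(\Pi(i))\le\alpha K_i\quad\text{for all } i\in B,\tag{2}$$
$$\mathbb E\sum_{C\in\Pi}(K(C)-\lambda)^+\le\beta\,(K(B)-\lambda)^+\quad\text{for all }\lambda\ge0.\tag{3}$$

*Proof.* See Appendix A. □

### B. Reassembly

For a nonempty family $\mathcal F\subseteq2^{[n]}$, introduce $n$ dummy elements. Let $\hat{\mathcal F}$ consist of all $n$-element sets whose non-dummy part belongs to $\mathcal F$. We call $\mathcal F$ a *generalized matroid* if $\hat{\mathcal F}$ is the family of bases of a matroid. This is an equivalent form of the notion in [15]. Examples include the bases, independent sets or spanning sets of a matroid, and lower and upper quotas on nested or disjoint groups of devices.

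Below, $\mathcal P$ is either $\mathcal P_D$ or the set of indicator vectors of a generalized matroid. In the second case all vectors are taken to be integral.

**Lemma 2.** *If $b,b'\in\mathcal P$ and $0\le c\le b$, then there is $z\in\mathcal P$ with $c\le z\le c+b'$ and $b+b'-z\in\mathcal P$.*

*Proof.* See Appendix B. □

Thus any part of one feasible outcome can be completed from any other, leaving a feasible remainder.

Take $b^1,\dots,b^N\in\mathcal P$, each written as a sum of one or more nonnegative *pieces*. List all pieces as $c^1,\dots,c^m$, where $m\ge N$, so that $L_j=K(c^j)$ is nonincreasing. Algorithm 1 keeps a *residual* $r^j$ for each piece and groups the pieces into *bins*. The *load* of a bin is the sum of its residuals.

**Algorithm 1: Reassembly (used only in the analysis)**

Start with $r^j=c^j$ and one bin for each $b^s$. For $t=1,\dots,N$:

1. Choose a remaining bin $A'$ uniformly at random.
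2. If $r^t=0$ or piece $t$ is in $A'$, output the load of $A'$ as $z^t$. Set its residuals to zero and delete it.
3. Otherwise let $A$ be the bin of piece $t$. Apply Lemma 2 to the loads $b$ of $A$ and $b'$ of $A'$, with $c=r^t$, and output $z^t=z$. Set $r^t=0$. Subtract a total of $z-c$ from the residuals in $A'$, keeping them nonnegative. Merge $A$ and $A'$.

**Lemma 3.** *The outputs satisfy $z^t\in\mathcal P$, $K(z^t)\le L_t$, and $\sum_tz^t=\sum_sb^s$. Moreover,*
$$\mathbb E\sum_{t=1}^NL_tz^t\le\sum_{j=1}^m\Big(\frac1N\sum_{t=1}^N\max\{L_j,L_t\}\Big)c^j.\tag{4}$$

*Proof.* See Appendix C. □

Each piece therefore fares no worse than if it had been paired with one independent, uniformly chosen level $L_t$.

### C. Rounding Algorithm

Order the devices so that $K_1\ge\dots\ge K_n$. Consider scalars $y_l$ and vectors $u^l\in\mathbb R^n$, for $l\in[n]$, subject to
$$\sum_ly_l=1,\quad\sum_lu^l=p,\quad0\le u^l\le y_l\mathbf 1,\quad d\cdot u^l\ge Dy_l,\quad u^l_i=0\ \ (i<l).\tag{5}$$

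A solution gives a fractional draw: with probability $y_l$ take $Z=u^l/y_l$, for which $K(Z)\le K_l$.

Conversely, given a fractional draw $Z$, let $l(Z)$ be the first index in its support. Setting $y_l=\Pr[l(Z)=l]$ and $u^l=\mathbb E[Z\,\mathbf 1_{l(Z)=l}]$ solves (5), with
$$\sum_lK_ly_l=\mathbb EK(Z),\qquad\sum_lK_lu^l_i=\mathbb E[K(Z)Z_i].\tag{6}$$
Hence minimizing $\sum_lK_ly_l$ over (5) gives $\Phi$ and a minimizer $Z^*$ with rational probabilities.

**Algorithm 2: Shallow-Light Rounding**

1. Compute $Z^*$, $\Phi$ and the distribution of $V$.
2. Find a solution of (5) with $\sum_lK_ly_l\le\beta\Phi$ and $\sum_lK_lu_i^l\le p_i\big(\alpha K_i+\beta\,\mathbb E(V-K_i)^+\big)$ for all $i$.
3. Draw $l$ with probability $y_l$ and set $x=u^l/y_l$.
4. While two coordinates $i,j$ are fractional, move $x$ along $\pm(e_i/d_i-e_j/d_j)$ until one of them reaches 0 or 1. Choose the sign at random so that the expected move is zero.
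5. Round any last fractional coordinate up with probability equal to its value, and down otherwise. Return the support $S$.

Line 4 is the standard pairwise step [1], [6].

### D. Exposure and Energy Analysis

**Theorem 1.** *On every instance, Line 2 is feasible. Algorithm 2 returns a rounding that always has $d(S)>D-d_{\max}$ and satisfies*
$$\mathbb EK(S)\le\beta\,\mathbb EV,\qquad a_i\le\alpha K_i+\beta\,\mathbb E(V-K_i)^+\quad\text{for all } i.\tag{7}$$
*In particular, it is $(\alpha,\beta)$-fair, and the choice $\alpha=\beta=1+1/\sqrt2$ gives*
$$a_i\le(1+1/\sqrt2)\,\mathbb E\max\{K_i,V\}.\tag{8}$$
*The running time is polynomial for this choice and for rational $\alpha$. With unit data sizes and integer $D$ we have $|S|\ge D$, and on a $k$-winner instance $|S|=k$.*

*Proof.* See Appendix D. □

The shortfall bound cannot be reduced in general, whatever the rounding. A single device with $d_1=1$ and $p_1=D=1-\varepsilon$ must sometimes be left out.

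**Corollary 1.** *Run Algorithm 2 with $\alpha=1+1/\sqrt2$ and fresh randomness in each of $T$ slots, on inputs that may depend on the past. Suppose $0\le w_i^{(t)}\max_jK_j^{(t)}\le G$ for all $i,t$. Let $h_i^{(t)}$ be the right side of (8) in slot $t$. For $\eta\in(0,1)$, with probability at least $1-\eta$, every device $i$ spends at most*
$$\sum_{t=1}^Tw_i^{(t)}p_i^{(t)}h_i^{(t)}+G\sqrt{\tfrac T2\ln(n/\eta)}.$$

*Proof.* Given the past and the current inputs, the energy spent in slot $t$ lies in $[0,G]$ and has mean at most $w_i^{(t)}p_i^{(t)}h_i^{(t)}$. Apply the Azuma–Hoeffding inequality and a union bound. □

Suppose, as in [1], that a bid's cost and payment do not depend on which other bids win. Its expected utility in an auction is then the same under all roundings of $p$. So Algorithm 2 preserves whatever per-auction price truthfulness and individual rationality in expectation the mechanism has.

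## V. Limits of Fair Rounding

### A. Optimality of the Trade-off

**Theorem 2.** *Suppose that, for every $k$, every $k$-winner instance has an $(\alpha,\beta)$-fair rounding, even one that ignores the data requirement. Then $\alpha>1$ and $\beta\ge1+\frac1{2(\alpha-1)}$. In particular, the constant in (8) cannot be lowered.*

*Proof.* See Appendix E. □

In the worst case, then, requiring exactly $k$ winners adds nothing to the loss already forced by the winning probabilities.

### B. Constraints That Admit Fair Rounding

**Theorem 3.** *For a nonempty family $\mathcal F\subseteq2^{[n]}$, the following are equivalent. Exposures are considered only for devices with positive marginals.*

1. *$\mathcal F$ is a generalized matroid.*
2. *For all $\alpha>1$, all $K_i\ge0$ and every random $S^*\in\mathcal F$, some random $S\in\mathcal F$ with the same marginals satisfies (7), with $V=K(S^*)$ and $\beta=1+\frac1{2(\alpha-1)}$.*
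3. *There are finite $\alpha,\beta$ such that, for all $K_i\ge0$ and every random $S^*\in\mathcal F$, some random $S\in\mathcal F$ with the same marginals has $a_i\le\alpha K_i+\beta\,\mathbb EK(S^*)$ for all $i$.*

*Proof.* See Appendix F. □

The best common constant for a family is thus either at most $1+1/\sqrt2$ or infinite. The exact data constraint of [1] can fall on the infinite side. For $d=(1,1,2)$ and $D=2$, the probabilities $(\varepsilon,\varepsilon,1-\varepsilon)$ force devices 1 and 2 to win together. Some shortfall is therefore needed for fairness even when an exactly feasible rounding exists.

## VI. Conclusion

When the slowest winner sets the pace, the joint distribution of the winners determines how fast each battery drains. We found the optimal worst-case guarantee of the form (1), gave a polynomial-time rounding that attains it, and identified the constraints under which it is compatible with exact feasibility. The results take the winning probabilities and reported accuracies as given. They do not bound the regret of the rule that chooses those probabilities, or the effect of correlated selection on the trained model.

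## Appendix

### A. Proof of Lemma 1

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. For $s\ge0$, define
$$\nu(s)=\min\{g\ge0:s-U_1-\dots-U_g<1\},\qquad v(s)=\mathbb E\,\alpha^{-\nu(s)}.$$
The function $v$ is nonincreasing and equals 1 on $[0,1)$. It tends to zero because $\nu(s)>s-1$. Conditioning on $U_1$ gives
$$\int_{s-1}^sv=\alpha v(s)\qquad(s\ge1).\tag{9}$$
For $g\ge1$, the set $\{s:\nu(s)=g\}$ is an interval of length $U_g$. Hence
$$\int_0^\infty v=1+\tfrac12\sum_{g\ge1}\alpha^{-g}=\beta.\tag{10}$$

Put the devices with $K_i=0$ in a block of their own. This block satisfies (2) and contributes nothing to (3). Let $W=K(B)$ and draw $U$ uniformly from $[0,1)$. Place each other device $i$ in block
$$g(i)=\max\{g\in\mathbb Z_{\ge0}:Wv(U+g)\ge K_i\}.$$
The value of $K$ on block $g$ is at most $Wv(U+g)$.

Since $0\le v\le1$, we have $(Wv-\lambda)^+\le v\cdot(W-\lambda)^+$. Summing over $g$, averaging over $U$ and using (10) gives (3).

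For (2), let $s_i=\sup\{s:Wv(s)\ge K_i\}\in[1,\infty)$. Almost surely $U+g(i)$ is the unique point of $U+\mathbb Z$ in $(s_i-1,s_i)$, so it is uniform on that interval. Thus $\mathbb EK(\Pi(i))\le W\int_{s_i-1}^{s_i}v$. For $s>s_i$, (9) gives $W\int_{s-1}^sv=\alpha Wv(s)<\alpha K_i$. Let $s\downarrow s_i$. □

### B. Proof of Lemma 2

*Case $\mathcal P=\mathcal P_D$.* Define coordinatewise
$$z^-=\max\{c,\ b+b'-\mathbf 1\},\qquad z^+=\min\{c+b',\ \mathbf 1\}.$$
Then $z^-\le z^+$. Every $z$ between them satisfies $c\le z\le c+b'$, and both $z$ and $b+b'-z$ lie in $[0,1]^n$. Also $z^-\le b$ and $z^+\ge b'$.

If $d\cdot z^-\ge D$, take $z=z^-$. The remainder is at least $b'$, so it is feasible. Otherwise, since $d\cdot z^+\ge D$, the segment from $z^-$ to $z^+$ contains a point $z$ with $d\cdot z=D$. Its remainder has data at least $2D-D=D$.

*Case of a generalized matroid.* We use the multiple exchange theorem of Greene [16], found independently by Brylawski and by Woodall: if $\hat B,\hat B'$ are bases of a matroid and $X\subseteq\hat B\setminus\hat B'$, then some $X'\subseteq\hat B'\setminus\hat B$ makes both $(\hat B\setminus X)\cup X'$ and $(\hat B'\setminus X')\cup X$ bases.

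Pad the supports of $b,b'$ with dummies to get bases $\hat B,\hat B'$. Let $C$ be the support of $c$ and take $X=(\hat B\setminus\hat B')\setminus C$. The first new base contains $C$ and is contained in $C\cup\hat B'$. Let $z$ indicate its non-dummy part. Then $b+b'-z$ indicates the non-dummy part of the second new base. □

### C. Proof of Lemma 3

The following hold before step $t$, by induction:

- There are $N-t+1$ bins, and each has its load in $\mathcal P$.
- Every piece with a nonzero residual is in exactly one bin.
- $r^j=0$ for all $j<t$.

Line 2 clearly preserves these properties. In Line 3 the subtraction is possible because $0\le z-c\le b'$, and the merged bin has load $b+b'-z\in\mathcal P$.

In both cases $z^t\in\mathcal P$, and $z^t$ equals the total decrease of the residuals in step $t$. Only pieces $j\ge t$ contribute to it, so $K(z^t)\le L_t$. No bin survives step $N$, so $\sum_tz^t=\sum_sb^s$.

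Let $r^j_t$ be the residual of piece $j$ after step $t$. For $t<j$, step $t$ changes it only if its bin is chosen as $A'$. Given the past, this has probability at most $1/(N-t+1)$. Hence, for $t<j$ and $t\le N$,
$$\mathbb Er^j_t\ge\frac{N-t}{N-t+1}\,\mathbb Er^j_{t-1}\ge\dots\ge\Big(1-\frac tN\Big)c^j.$$
Let $\tau$ be uniform on $[N]$. It follows that for all $t\le N$,
$$\mathbb E(c^j-r^j_t)\le\Pr[\min\{j,\tau\}\le t]\;c^j,$$
where the case $t\ge j$ is trivial.

Put $\Delta_t=L_t-L_{t+1}$ for $t<N$ and $\Delta_N=L_N$. These numbers are nonnegative, and summation by parts gives
$$\mathbb E\sum_{t=1}^NL_tz^t=\sum_{t=1}^N\Delta_t\sum_j\mathbb E(c^j-r^j_t)\le\sum_j\mathbb E\big[L_{\min\{j,\tau\}}\big]\,c^j.$$
Since $L_{\min\{j,\tau\}}=\max\{L_j,L_\tau\}$, this is (4). □

### D. Proof of Theorem 1

*Existence.* The probabilities of $Z^*$ are rational, so $Z^*$ is uniform on a list $b^1,\dots,b^N\in\mathcal P_D$, with repetitions allowed. Cut each $b^s$ into its restrictions to the blocks that Lemma 1 gives for its support. Run Algorithm 1 and let $Z=z^\tau$, with $\tau$ independent and uniform on $[N]$. Then $Z\in\mathcal P_D$ and $\mathbb EZ=p$. With fixed rules for the choices in Line 3, $Z$ has finite support.

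By Lemma 3 and (3) with $\lambda=0$,
$$\mathbb EK(Z)\le\frac1N\,\mathbb E\sum_{j=1}^mL_j\le\frac\beta N\sum_sK(b^s)=\beta\,\mathbb EV.$$

Fix $i$. If $c^j_i>0$ then $L_j\ge K_i$, so $\max\{L_j,L_t\}\le L_j+(L_t-K_i)^+$. Apply (4) conditionally on the pieces, use $\sum_jc^j_i=Np_i$, and extend the sum over $t$ to all pieces:
$$\mathbb E[K(Z)Z_i]\le\frac1N\,\mathbb E\sum_{j=1}^mc_i^jL_j+\frac{p_i}N\,\mathbb E\sum_{t=1}^m(L_t-K_i)^+.$$
By (2), the first term is at most $\frac1N\sum_sb^s_i\,\alpha K_i=p_i\alpha K_i$. By (3) with $\lambda=K_i$, the second is at most $p_i\beta\,\mathbb E(V-K_i)^+$. By (6), Line 2 of Algorithm 2 is feasible.

*Rounding.* Lines 4–5 preserve the mean of $x$ and never enlarge its support. Given $l$, therefore, $K(S)\le K_l$ and $\Pr[i\in S\mid l]=u^l_i/y_l$. Consequently
$$\Pr[i\in S]=p_i,\qquad\mathbb EK(S)\le\sum_lK_ly_l,\qquad p_ia_i\le\sum_lK_lu_i^l,$$
which proves (7). Inequality (8) follows from $K_i+(V-K_i)^+=\max\{K_i,V\}$.

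Line 4 preserves $d\cdot x\ge D$, and Line 5 lowers it by less than $d_{\max}$. With unit sizes and integer $D$, this gives $|S|\ge D$. If also $\mathbb E|S|=D$, then $|S|=D$ always.

*Running time.* Both linear programs have $O(n^2)$ variables and constraints, and Line 4 takes fewer than $n$ steps. For $\alpha=\beta=1+1/\sqrt2$, treat the common factor in Line 2 as a variable and minimize it. This program has rational data and optimal value at most $1+1/\sqrt2$. □

### E. Proofs of Proposition 1 and Theorem 2

Let $M=k-1$. All our instances have the following devices:

- $M$ *candidates* with probability $\varepsilon$, whose largest requirement is 1;
- $M$ *fillers* with probability $1-\varepsilon$ and requirement 0;
- one *anchor* with probability 1 and requirement 0.

Here $\Phi=\varepsilon$. The slowest candidate forces $\Phi\ge\varepsilon$, and choosing the anchor together with either all candidates or all fillers attains this. Fairness for the anchor therefore says
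$$\mathbb EK(S)\le\beta\varepsilon.\tag{11}$$

*Proposition 1, part 1.* Give every candidate requirement 1. Bonferroni's inequality gives $\mathbb EK(S)\ge M\varepsilon-\binom M2\varepsilon^2$. Compare with (11) and let $\varepsilon\to0$.

*Part 2.* Rank the candidates $1,\dots,M$ ahead of all other devices. For each $j\le M$, this ranking is consistent with requirement 1 on candidates $1,\dots,j$ and 0 elsewhere. The rule uses one distribution for all these instances. For $j<M$, fairness for candidate $j+1$ gives
$$\Pr[S\cap[j]\ne\emptyset\mid j+1\in S]\le\beta\varepsilon.$$
Summing over the first selected candidate, $\Pr[S\cap[M]\neq\emptyset]\ge M\varepsilon(1-\beta\varepsilon)$. Apply (11) to the instance $j=M$ and let $\varepsilon\to0$.

*Part 3.* Take $K_1=1$, $K_2=\sqrt\varepsilon$ and all other requirements 0. Then $\mathbb EK(S)=\varepsilon+\sqrt\varepsilon\,\Pr[2\in S,\,1\notin S]$, so every minimizer has $a_2=1$. This exceeds $\alpha\sqrt\varepsilon+\beta\varepsilon$ for small $\varepsilon$. □

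*Theorem 2.* First suppose $\alpha>1$. Take $M\ge4$, $\varepsilon=1/M$, and $K_j=j/M$ for candidate $j$. Put $s_j=M\Pr[K(S)\ge j/M]$, so that $s_j\ge1$. Define a nonincreasing function $\ell:[0,M)\to\{0,\frac1M,\dots,1\}$ by
$$\{s:\ell(s)\ge j/M\}=[0,s_j),\qquad j=1,\dots,M.$$
At a uniform point of $[0,M)$, $\ell$ has the distribution of $K(S)$. We have $\ell=1$ on $[0,1)$, and $\int_0^M\ell\le\beta$ by (11).

The event $j\in S$ has probability $1/M$ and is contained in $\{K(S)\ge j/M\}$. The conditional mean of $K(S)$ on it is smallest when it occupies the lowest values in that set. Hence
$$\int_{s_j-1}^{s_j}\ell\le a_j\le\frac{\alpha j+\beta}M.$$

Let $1\le s<M$. If $\ell(s)=(j-1)/M<1$, then $s\ge s_j$, and monotonicity yields
$$\int_{s-1}^s\ell\le\alpha\ell(s)+\frac{\alpha+\beta}M.\tag{12}$$
If $\ell(s)=1$, then (12) is trivial.

Integrate (12) over $s\in[1,R]$, where $R=\sqrt M$. The left side is at least $\int_0^1u\,du+\int_1^{R-1}\ell$. Monotonicity also gives $\int_{R-1}^R\ell\le\beta/R$. Therefore
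$$\frac12-\frac\beta R\le(\alpha-1)\int_1^R\ell+\frac{(\alpha+\beta)R}M\le(\alpha-1)(\beta-1)+\frac{\alpha+\beta}{\sqrt M}.$$
Letting $M\to\infty$ gives $(\alpha-1)(\beta-1)\ge\frac12$.

If $\alpha\le1$, this conclusion would hold with every $\alpha'>1$ in place of $\alpha$, which is impossible. Finally, (8) with a constant $C$ implies $(C,C)$-fairness, so $C\ge1+1/\sqrt2$. □

*Remark.* These instances have $K_i\in[0,1]$, whereas [1] has $K_i>1$. Replacing each $K_i$ by $2+HK_i$ relaxes (1), in the original units, by at most $2(\alpha+\beta)/H$. Letting $H\to\infty$ along a convergent subsequence of distributions gives the same lower bounds for requirements above 1.

### F. Proof of Theorem 3

*1 ⇒ 2.* If $S^*$ has rational probabilities, apply the existence argument of Appendix D to its indicator vector, giving a zero vector a single zero piece. Lemmas 2 and 3 keep all vectors integral, so $Z$ indicates the required set. In general, approximate the distribution of $S^*$ by rational ones and take a convergent subsequence of the resulting distributions. The inequalities pass to the limit once the bound on $a_i$ is multiplied by $p_i$.

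*2 ⇒ 3.* This holds because $(V-K_i)^+\le V$.

*3 ⇒ 1.* Let $Q$ be the convex hull of the indicator vectors of $\mathcal F$. Suppose an edge of $Q$ joins $A$ and $B$, with distinct $i,j\in A\setminus B$. Let $S^*$ equal $A$ with probability $\varepsilon$ and $B$ otherwise. Since an edge is a face, no other distribution on $\mathcal F$ has these marginals. Set $K_j=1$ and all other requirements to 0. Then $a_i=1$, while statement 3 requires $a_i\le\beta\varepsilon$. This fails for small $\varepsilon$. Hence every edge adds one element, deletes one, or swaps one for another.

It remains to deduce basis exchange. The argument is a version of the classical edge characterization of matroids [17], and we include it for completeness.

Take $\hat X=X\cup X_0$ and $\hat Y=Y\cup Y_0$ in $\hat{\mathcal F}$, where $X_0,Y_0$ are the dummy parts. The vector $\mathbf 1_Y-\mathbf 1_X$ is a nonnegative combination of the edge directions at $X$. Call a direction *used* if its coefficient is positive. All these directions are nonpositive on $X$ and nonnegative elsewhere, so there is no cancellation. Used directions therefore delete only elements of $X\setminus Y$ and add only elements of $Y\setminus X$. Also, the total coefficient of pure additions minus that of pure deletions is $|Y|-|X|$.

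Given $e\in\hat X\setminus\hat Y$, we find $f\in\hat Y\setminus\hat X$ with $\hat X-e+f\in\hat{\mathcal F}$.

Suppose $e$ is a dummy. If $Y_0\not\subseteq X_0$, take $f\in Y_0\setminus X_0$. Otherwise $|Y|>|X|$, so a pure addition is used. Take $f$ to be the element it adds.

Suppose $e\in X\setminus Y$. Some used direction deletes $e$. If it is a swap, take $f$ to be the element it adds. Otherwise $X-e\in\mathcal F$, and any $f\in Y_0\setminus X_0$ works. If there is no such dummy, then $|Y|\ge|X|$, so a pure addition of some $f$ is also used.

In this last case, consider the face of $Q$ on which all coordinates other than $e$ and $f$ agree with $X$. It contains $X-e$, $X$ and $X+f$. If it did not contain $X-e+f$, it would be a triangle with an edge from $X+f$ to $X-e$. That edge deletes two elements, which we have excluded. Thus $X-e+f\in\mathcal F$. □

## References

[1] Y. Yuan, L. Jiao, K. Zhu, and L. Zhang, "Incentivizing federated learning under long-term energy constraint via online randomized auctions," *IEEE Transactions on Wireless Communications*, 2022.

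[2] A. Archer and É. Tardos, "Truthful mechanisms for one-parameter agents," in *IEEE FOCS*, 2001.

[3] Z. Chai et al., "TiFL: A tier-based federated learning system," in *ACM HPDC*, 2020.

[4] B. Luo, W. Xiao, S. Wang, J. Huang, and L. Tassiulas, "Tackling system and statistical heterogeneity for federated learning with adaptive client sampling," in *IEEE INFOCOM*, 2022.

[5] Q. Chen, X. Wu, Y. Ma, and X. Chen, "HO-FL: Hybrid-order federated learning for heterogeneous edge devices," arXiv:2609.39074, 2026.

[6] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms," in *IEEE FOCS*, 2001.

[7] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, "Dependent rounding and its applications to approximation algorithms," *Journal of the ACM*, vol. 53, no. 3, 2006.

[8] C. Chekuri, J. Vondrák, and R. Zenklusen, "Dependent randomized rounding for matroid polytopes and applications," arXiv:0909.4348, 2009.

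[9] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*. Springer, 1983.

[10] S. Jasin and A. Sinha, "An LP-based correlated rounding scheme for multi-item ecommerce order fulfillment," *Operations Research*, vol. 63, no. 6, 2015.

[11] W. Ma, "Order-optimal correlated rounding for fulfilling multi-item e-commerce orders," in *ACM EC*, 2023, arXiv:2207.04774.

[12] S. Khuller, B. Raghavachari, and N. E. Young, "Balancing minimum spanning trees and shortest-path trees," *Algorithmica*, vol. 14, no. 4, 1995.

[13] J. Foos, S. Held, and Y. K. D. Spitzley, "Tighter approximation for the uniform cost-distance Steiner tree problem," arXiv:2305.03381, version of May 2023.

[14] E. Perner, "Pairwise reconnection for uniform cost-distance Steiner trees," arXiv:2611.09374, 2026.

[15] É. Tardos, "Generalized matroids and supermodular colourings," in *Matroid Theory*. North-Holland, 1985.

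[16] C. Greene, "A multiple exchange property for bases," *Proceedings of the American Mathematical Society*, vol. 39, 1973.

[17] I. M. Gelfand, R. M. Goresky, R. D. MacPherson, and V. V. Serganova, "Combinatorial geometries, convex polyhedra, and Schubert cells," *Advances in Mathematics*, vol. 63, 1987.
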